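# Two Complexity Dichotomies for Nuclear Norm Regularization with Entrywise Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for nuclear-norm regularized problems replace semidefinite programming (SDP) by spectral computations, such as a singular value decomposition (SVD) or a leading singular pair. We ask which entrywise losses allow this when the answer must be exact or highly accurate, and we give two classifications.

The first concerns testing whether the zero matrix is optimal. For every finite family of convex losses with rational one-sided slopes at zero, either a single largest singular value decides the test, or the test is polynomial-time equivalent to general semidefinite feasibility. An explicit condition on the slopes separates the cases. In the second case, some instances have no optimality certificate that can be computed with finitely many polynomial-size SVDs and radicals.

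The second concerns high-accuracy minimization with a loss $\ell(A_{ij}-Y_{ij})$, where $\ell$ is even, convex, non-constant and semialgebraic over $\mathbb Q$. If $\ell$ is smooth and strongly convex, $O(\log(1/\varepsilon))$ SVDs are known to suffice. For *every* other such $\ell$, we give a randomized nearly-linear-time reduction from approximately solving arbitrary feasible, bounded SDPs in standard form. This includes the Huber loss and $|x|^p$ for every rational $p\ge1$ except $p=2$.

## 1 Introduction

Many methods for learning a low-rank matrix solve a problem of the form

$$\min_{A\in\mathbb R^{n\times n}}F(A)=\sum_{i,j}\ell_{Y_{ij}}(A_{ij})+\lambda\|A\|_* \tag{1}$$

where $Y$ is a data matrix, each $\ell_y:\mathbb R\to\mathbb R$ is convex, $\lambda>0$, and $\|\cdot\|_*$ is the nuclear norm. Early work passed such problems to SDP solvers [Srebro *et al.*, 2005]. Later methods use only entrywise operations and spectral computations. In particular, Xiao *et al.* [2017] dualize the nuclear norm and obtain an $O(1/\sqrt T)$ rate for non-smooth losses with one leading singular pair per iteration. They also observe that adding an $\ell_1$ regularizer leaves no closed form for the proximal mapping.

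Rates of this kind give moderate accuracy. Beyond that regime, two facts are familiar. For differentiable losses, the largest singular value of a gradient tells us whether zero is optimal. For smooth and strongly convex losses, logarithmically many SVDs solve (1). It is natural to ask whether these facts extend to other losses, since (1) appears far more special than a general SDP.

In this paper, we classify the losses in both respects. First, for finite families of losses with rational slopes at zero, we show that the zero test has three elementary easy cases and is otherwise complete for semidefinite feasibility (Theorem 1). Second, among even, non-constant, semialgebraic residual losses, we show that every loss outside the smooth and strongly convex class encodes bounded SDPs with only polylogarithmic growth in size (Theorem 2). In both results the losses are fixed in advance, and only the data and $\lambda$ vary.

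**Applications** Theorem 1 applies to the problems studied by Xiao *et al.* [2017]. In each of the following, deciding whether $A=0$ is optimal is equivalent to semidefinite feasibility, already for $Y\in\{0,1\}^{n\times n}$.

- **Robust low-rank matrix approximation:** $\ell_y(a)=|a-y|$. This is also the convex program of robust PCA [Candès *et al.*, 2011].
- **Sparse and low-rank link prediction** [Richard *et al.*, 2012]**:** $\ell_y(a)=\max(1-(2y-1)a,0)+\gamma|a|$, for any fixed rational $\gamma\in(0,1)$.
- **The proximal mapping of $\gamma\|\cdot\|_1+\lambda\|\cdot\|_*$:** $\ell_y(a)=\frac12(a-y)^2+\gamma|a|$, for the same values of $\gamma$.

## 2 Related Work

We review algorithms for (1), and then the hardness results and techniques on which we build.

### 2.1 Nuclear-norm Regularized Problems

Proximal gradient descent uses one SVD per iteration and converges linearly for smooth and strongly convex losses [Nesterov, 2013]. Methods based on leading singular vectors exist for smooth losses [Dudík *et al.*, 2012] and non-smooth losses [Xiao *et al.*, 2017]. For Lipschitz losses over a convex set, Thekumparampil *et al.* [2020] reach accuracy $\varepsilon$ with $O(1/\varepsilon)$ projections or $O(1/\varepsilon^2)$ linear minimizations. Our results are consistent with these bounds, since we consider exact answers and polylogarithmic dependence on $1/\varepsilon$.

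### 2.2 Hardness and Classification

Rank-constrained versions of robust approximation and matrix completion are intractable [Gillis and Vavasis, 2018; Hardt *et al.*, 2014]. Those results do not apply to the convex problem (1).

Exact semidefinite feasibility is, to our knowledge, not known to lie in NP. It lies in NP if and only if it lies in coNP [Ramana, 1997], and it is at least as hard as comparing numbers given by arithmetic circuits [Tarasov and Vyalyi, 2008]. Laurent [2000] gives tractable cases of positive semidefinite completion.

The closest results in spirit show that a structured convex problem is as hard as the general one. Examples are two-commodity flow for linear programming [Itai, 1978; Ding *et al.*, 2022] and structured linear equations [Kyng and Zhang, 2017]. We borrow their first step of breaking equations into additions. Classifying a problem by its permitted local costs follows the dichotomy theorems for constraint satisfaction [Schaefer, 1978; Thapper and Živný, 2016].

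Our proofs use three further known ideas. The layout in Lemma 1 is a version of the embedding of graphs as hypercube minors [Benjamini *et al.*, 2025], based on permutation networks [Beneš, 1964; Waksman, 1968]. Our block constructions are matrix versions of graph lifts [Bilu and Linial, 2006]. The use of Galois groups to exclude closed forms follows Bajaj [1988] and Bannister *et al.* [2015].

## 3 Main Results

We write $\|\cdot\|_2$ for the spectral norm and $J$ for an all-ones matrix. A *contraction* satisfies $\|X\|_2\le1$, and an *isometry* satisfies $B^\top B=I$. The order $\ge$ on matrices is entrywise, and $\succeq$ is the semidefinite order.

### 3.1 Semidefinite Systems

*Semidefinite feasibility* (SDF) asks whether some $Z\succeq0$ satisfies a given list of linear inequalities with integer coefficients. No bound on $Z$ is assumed.

For bounded problems we use the following normal form. A *system* $\mathcal S$ asks for $X\in\mathbb R^{d\times d}$ with

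$$\|X\|_2\le1,\qquad\langle S_e,X\rangle=b_e\quad(e=1,\dots,K). \tag{2}$$

Here $K\ge1$, each $S_e\ne0$, and all coefficients are integers of magnitude below $2^L$. The *size* of $\mathcal S$ is $N=d^2+K+\sum_e\operatorname{nnz}(S_e)$. An *$\varepsilon$-solution* violates each condition in (2) by at most $\varepsilon$. For $\varepsilon\in(0,1)$ we put $\Lambda=N2^L/\varepsilon$. The notation $\widetilde O$ hides powers of $\log\Lambda$, or of $\log(N2^L)$ when no $\varepsilon$ is involved.

Linear equations in a symmetric matrix with $0\preceq Z\preceq2RI$ become a system of the same size, up to a constant factor, through $X=Z/R-I$. A bound on a linear objective needs one more diagonal entry as a slack.

More generally, let $\mathcal A(z)$ be a symmetric affine matrix function with integer coefficients, and let $R$ be a positive integer with $\|\mathcal A(z)\|_2\le2R$ whenever $\|z\|_\infty\le1$. Then

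$$\|z\|_\infty\le1\ \text{ and }\ \mathcal A(z)\succeq0\iff\big\|\operatorname{diag}(\mathcal A(z)/R-I,\ z_1,z_2,\dots)\big\|_2\le1. \tag{3}$$

The matrices on the right are described by integer linear equations, so this is again a system.

### 3.2 Testing Optimality

**Assumption 1.** *The losses $\ell_y$ form a fixed finite family of convex functions, and each interval $I_y=\partial\ell_y(0)=[\alpha_y,\beta_y]$ has rational endpoints.*

The *zero test* takes a label matrix $Y$ and a rational $\lambda>0$, and asks whether $A=0$ minimizes (1). By the subdifferential sum rule, this holds exactly when there is a matrix $V$ with

$$V_{ij}\in I_{Y_{ij}}\ \text{ for all }i,j,\qquad\|V\|_2\le\lambda. \tag{4}$$

We call such a $V$ a *certificate*. Equivalently, $(0,-V/\lambda)$ is a saddle point of the constrained convex-concave formulation of Xiao *et al.* [2017].

Call the family *spectral* if at least one of the following holds:

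- (S1) every $I_y$ is a single point;
- (S2) every $I_y$ contains $0$;
- (S3) all $I_y$ lie in $[0,\infty)$, or all lie in $(-\infty,0]$.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) If the family is spectral, let $V^\circ_{ij}$ be the point of $I_{Y_{ij}}$ closest to $0$. Then zero is optimal if and only if $\|V^\circ\|_2\le\lambda$, and the zero test is in P.*

*(b) Otherwise, from any system $\mathcal S$ one can compute in polynomial time an instance $(Y,\lambda)$ and a rational linear map that sends its set of certificates onto the solution set of $\mathcal S$. The zero test is equivalent to SDF under polynomial-time many-one reductions.*

For the three applications in Section 1, the intervals are as follows. None of these families is spectral when $0<\gamma<1$.

| Problem | $I_0$ | $I_1$ |
|---|---|---|
| Robust approximation | $[-1,1]$ | $\{-1\}$ |
| Link prediction | $[1-\gamma,1+\gamma]$ | $[-1-\gamma,-1+\gamma]$ |
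| Proximal mapping | $[-\gamma,\gamma]$ | $[-1-\gamma,-1+\gamma]$ |

The two cases can also be separated without any complexity assumption. In case (a), the rational matrix $V^\circ$ is a certificate whenever one exists. In case (b), we have the following.

**Corollary 1.** *Suppose Assumption 1 holds and the family is not spectral. For every integer $\nu\ge3$ there is an instance of size $\operatorname{poly}(\nu)$ in which zero is optimal, but no certificate can be obtained from $\mathbb Q$ by finitely many arithmetic operations, radicals, and extractions of roots of polynomials of degree below $2^\nu$.*

These operations suffice to compute an SVD of any matrix of order below $2^\nu$.

### 3.3 Solving to High Accuracy

We now allow arbitrary rational data and take $\ell_y(a)=\ell(a-y)$:

$$F(A)=\sum_{i,j}\ell(A_{ij}-Y_{ij})+\lambda\|A\|_*. \tag{5}$$

**Assumption 2.** *The fixed function $\ell:\mathbb R\to\mathbb R$ is even, convex and non-constant. It is semialgebraic over $\mathbb Q$, that is, its graph is a Boolean combination of finitely many polynomial inequalities with rational coefficients.*

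Call $\ell$ *well-conditioned* if it is strongly convex and has a Lipschitz derivative on all of $\mathbb R$. Constants below may depend on $\ell$.

**Theorem 2.** *Suppose Assumption 2 holds.*

*(a) If $\ell$ is well-conditioned, proximal gradient descent reduces the objective error in (5) by a factor $\varepsilon$ using $O(\log(1/\varepsilon))$ SVDs.*

*(b) Otherwise, there is a randomized algorithm that takes a system $\mathcal S$ and $\varepsilon\in(0,1)$ and runs in $\widetilde O(N)$ time. It outputs an instance of (5) with $n=\widetilde O(\sqrt N)$ and a tolerance $\delta>0$, all numbers having $O(\log\Lambda)$ bits. If $\mathcal S$ is feasible, then with probability at least $1-e^{-n}$, every $A$ with $F(A)\le\min F+\delta$ yields an $\varepsilon$-solution of $\mathcal S$ by averaging four $d\times d$ submatrices and rescaling.*

Part (a) is the classical linear convergence result [Nesterov, 2013]. Our contribution is part (b).

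Suppose that for one loss in case (b), problem (5) can be solved in time $O(n^a)$, $a\ge2$, times a polynomial in $\log(n/\delta)$ and the bit length of the entries. Then every feasible system can be solved to accuracy $\varepsilon$ in randomized time $\widetilde O(N^{a/2})$. A method whose cost is that of polylogarithmically many cubic-time SVDs would give $\widetilde O(N^{3/2})$.

Systems may have on the order of $d^2$ equations, and they include all sparse linear systems with polynomially bounded solutions. General SDP solvers continue to improve [Song and Zhang, 2026], but we know of none that is subquadratic in $N$ on all systems.

Theorem 2(b) is a worst-case reduction and gives no unconditional lower bound on running time. We do not classify asymmetric residual losses. Semialgebraicity serves only to bound and compute the scalars in the reduction. It excludes borderline losses such as $x^2\log(2+x^2)$, whose condition number on $[-R,R]$ is $\Theta(\log R)$.

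### 3.4 Combining the Two Classifications

**Corollary 2.** *Let $\ell$ be even, convex, non-constant and piecewise polynomial, with finitely many pieces and with rational coefficients and breakpoints. Then (5) falls into one row of the following table.*

| Loss | Examples | Zero test | High-accuracy solution |
|---|---|---|---|
| Well-conditioned | $x^2$ | one singular value | $O(\log(1/\varepsilon))$ SVDs |
| Differentiable, not well-conditioned | Huber, $x^4$, $x^2+x^4$ | one singular value | SDP-hard as in Theorem 2(b) |
| Not differentiable | $\lvert x\rvert$, $x^2+\lvert x\rvert$ | equivalent to SDF | SDP-hard as in Theorem 2(b) |

## 4 Theoretical Analysis

We first prove an encoding lemma shared by both theorems, and then treat the results in order.

### 4.1 An Encoding Lemma

The lemma replaces general linear equations by prescribed entries, without substantially increasing the number of entries.

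**Lemma 1.** *From a system $\mathcal S$ one can compute in $\widetilde O(N)$ time:*

- *an isometry $B\in\mathbb R^{h\times r}$, where $h=\widetilde O(\sqrt N)$ is a power of $4$, and each row has at most two nonzero entries and $\ell_1$ norm at most $1/64$;*
- *a set $\Omega\subseteq[h]^2$ and values $c_{ij}\in[-1,1]$ for $(i,j)\in\Omega$;*
- *a list $\mathcal I$ of $d$ indices, and an integer $q\le\operatorname{poly}(N2^L)$ such that all $B_{ij}$ and $c_{ij}$ are multiples of $q^{-4}$.*

*With $\mathcal X(M)=q^2M[\mathcal I,\mathcal I]$, they satisfy the following.*

*(a) Every solution of $\mathcal S$ equals $\mathcal X(M)$ for some $M=BWB^\top$ with $\|W\|_2\le1$ and $M=c$ on $\Omega$.*

*(b) Let $M=BWB^\top$ with $\|W\|_2\le1$ and $|M_{ij}-c_{ij}|\le\eta$ on $\Omega$, where $\eta\ge0$. Then $\mathcal X(M)$ is a $\Gamma\eta$-solution, with $\Gamma\le\operatorname{poly}(N2^L)$.*

*Proof.* **Part I: A circuit.** Compute each form $\langle S_e,X\rangle$ by doubling and adding to form the individual products, and then adding or subtracting these, starting from a wire of value zero. This gives $O(NL)$ gates. Each gate is a relation $u_1+u_2=u_3$ among wires, and each equation has its own output wire.

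When $X$ is a contraction, all wire values have magnitude at most $N2^L$. If the gates and the zero wire are correct up to $\eta'$, each product is correct up to $2^L\eta'$. Each output is then correct up to $O(N2^L\eta')$.

**Part II: A layout.** Regard the *cells* $(v,w)\in\{0,1\}^p\times\{0,1\}^p$ as vertices of a hypercube. With $4^p=\widetilde O(N)$, we construct disjoint connected sets of cells $T_u$, one for each wire $u$, with two properties.

1. There is an injection $\iota:[d]\to\{0,1\}^p$ with $(\iota(i),\iota(j))\in T_{X_{ij}}$.
2. For each gate there are adjacent $v,v'$ and adjacent $w,w'$ such that $(v,w),(v',w),(v,w'),(v',w')$ lie in $T_{u_1},T_{u_2},T_{u_3},T_0$, respectively. Here $T_0$ belongs to the zero wire.

Take the least $k$ with $4^{k-1}\ge d^2+\#\text{gates}$. In the grid of *positions* $\{0,1\}^k\times\{0,1\}^k$, reserve the leading $d\times d$ block for the inputs. For each gate, reserve a separate $2\times2$ square obtained by varying the last bit of each index. Place a token on every reserved position, marked with the wire that belongs there.

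Choose a permutation of the positions that sends the tokens of each wire to consecutive vertices of a Gray code. Any permutation of $\{0,1\}^{2k}$ is a composition of $4k-1$ permutations, each of which changes only one specified bit. These *stages* can be found in $\widetilde O(4^k)$ time [Beneš, 1964; Waksman, 1968].

Extend each position by a *level*, enumerated by a Gray code, and a *corner* in $\{0,1\}^2$. Pad the extra bits to an even number and divide them equally between the row and column indices. This gives $4^p=O(k4^k)$. Initially all extra bits are zero.

We perform stage $j$ within level $j$. All tokens enter at the same corner, $00$ or $11$. A token moves to corner $01$ if the bit used in this stage is $0$, and to corner $10$ otherwise. There it flips that bit if required. It then moves to the corner opposite its entry corner, and on to the next level if stages remain.

The resulting paths are disjoint. At the entry and exit corners, the tokens have distinct positions. At an intermediate corner, they arrive with the same value of the relevant bit, so they use disjoint edges. Let $T_u$ be the union of the paths of the tokens of $u$. Their endpoints are consecutive on a Gray code, so $T_u$ is connected. Their starting points give properties 1 and 2.

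**Part III: The isometry.** Let $r=2^{p+1}$, with coordinates indexed by $z\in\{0,1\}\times\{0,1\}^p$. Let $a$ be the least power of two with $a^2\ge2^pN2^L$. List the vectors

$$\mathbf e_z,\qquad\mathbf e_z\pm\mathbf e_{z'},\qquad\mathbf e_z\pm a\mathbf e_{z'}$$

over all $z$ and all ordered adjacent pairs $(z,z')$. The cross terms cancel, so their outer products sum to $\sigma I$, where $\sigma=1+2(p+1)(3+a^2)$.

Let $q$ be the least power of two with $q\ge64(1+a)$ and $q^2\ge\sigma$. Greedily write $q^2-\sigma$ as a sum of $O(\log q)$ terms $4^j$ with $2^j\le q/64$. For each term, append all vectors $2^j\mathbf e_z$. Pad the list with zero vectors until its length $h$ is a power of $4$. The listed vectors divided by $q$ are the rows of $B$. Then $B^\top B=I$ and $h=O(r(p+\log q))$.

Write $W_0,W_1$ for the diagonal blocks of $W\in\mathbb R^{r\times r}$, and impose the following constraints.

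- (C1) $W[0v,1w]=W[1v,0w]=0$ for $v,w\in\iota([d])$.
- (C2) $(\mathbf e_{0v}+a\mathbf e_{1v})^\top W(\mathbf e_{0w}-a\mathbf e_{1w})=0$ for $v,w\in\iota([d])$.
- (C3) The entries of $W_1$ agree across each edge of a spanning tree of each $T_u$.
- (C4) $(\mathbf e_{1v}+\mathbf e_{1v'})^\top W(\mathbf e_{1w}-\mathbf e_{1w'})=0$ for the square of each gate.
- (C5) $W_1$ equals $0$ at one cell of $T_0$, and $b_e/a^2$ at one cell of the $e$-th output wire.

Each constraint prescribes $f^\top Wf'$ for two listed vectors, hence one entry of $BWB^\top$. This defines $\Omega$ and $c$. Let $\mathcal I$ index the vectors $\mathbf e_{0\iota(i)}$, so that $\mathcal X(BWB^\top)_{ij}=W_0[\iota(i),\iota(j)]$.

For (a), place $X$ in that submatrix of $W_0$. On $T_u$, let $W_1$ equal the value of $u$ divided by $a^2$. Set all other entries of $W$ to zero. The constraints hold, and $\|W_1\|_2\le2^pN2^L/a^2\le1$.

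For (b), $X=\mathcal X(M)$ is a submatrix of $W$ and hence a contraction. Each constraint holds up to $q^2\eta$. Give the input wires the values $X_{ij}$, and give every other wire $a^2$ times the entry of $W_1$ in one of its cells. By (C1)–(C3), $a^2W_1$ agrees with the value of $u$ throughout $T_u$, up to $O(a^24^pq^2\eta)$. By (C4) and (C5), the gates, the zero wire and the required outputs are correct to the same order. Part I completes the proof. ∎

### 4.2 Proof of Theorem 1

**Part I: Spectral families.** We show that $V^\circ$ minimizes $\|V\|_2$ over the box in (4). Under (S1) it is the only point of the box, and under (S2) it is zero.

Under (S3), change signs if necessary so that $V\ge V^\circ\ge0$ throughout the box. A nonnegative matrix has nonnegative leading singular vectors $\mathbf u,\mathbf v$. Taking those of $V^\circ$ gives $\|V\|_2\ge\mathbf u^\top V\mathbf v\ge\|V^\circ\|_2$.

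Finally, $\lambda^2I-V^{\circ\top}V^\circ\succeq0$ can be checked in polynomial time by Gaussian elimination. This proves (a).

**Part II: Small coefficients.** For (b), we first arrange that $L=2$. Enlarge $X$ to $\operatorname{diag}(X,z_1,z_2,\dots)$, using equations to set the new off-diagonal entries to zero. With the new variables, halve every entry of $X$, and the constant $1$, successively $\lceil\log_2(N2^L)\rceil$ times. Then compute the scaled residuals $\langle S_e,X\rangle-b_e$ by a circuit as in Lemma 1, and require them to vanish.

All wire values lie in $[-1,1]$, so each can be a variable $z_j$. The new system has polynomial size and coefficients in $\{0,\pm1,\pm2\}$. Its solution set projects onto the original one. We apply Lemma 1 to it, and now $q$ is polynomial in the input length.

**Part III: Lower bounds on entries suffice.** Put

$$\mathbf w=\tfrac12(1,-1,1,-1)^\top,\qquad B'=B\otimes\mathbf w,\qquad\Pi=I-B'B'^\top.$$

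Then $B'$ is an isometry, $\Pi$ is an orthogonal projector, and $\Pi\mathbf 1=\mathbf 1$. Let $C'$ have the $4\times4$ block $c_{ij}\mathbf w\mathbf w^\top$ at each $(i,j)\in\Omega$, and the block $-J$ elsewhere. Define

$$C=\begin{pmatrix}C'&\Pi\\ \Pi&-J\end{pmatrix},\qquad\mathcal U=\{U:\|U\|_2\le1,\ U\ge C\}.$$

The entries of $C$ lie in $[-1,1]$ and have a polynomially bounded common denominator. We claim that a rational linear map sends $\mathcal U$ onto the solution set of $\mathcal S$.

Given a solution, take $W$ from Lemma 1(a). The matrix

$$U=\begin{pmatrix}B'WB'^\top&\Pi\\ \Pi&0\end{pmatrix}$$

is a contraction because $\Pi B'=0$. It satisfies $U\ge C$ because $B'WB'^\top=(BWB^\top)\otimes\mathbf w\mathbf w^\top$.

Conversely, let $U\in\mathcal U$. The matrix $T=\Pi+J$ is entrywise nonnegative and positive semidefinite, and has the same range as $\Pi$. Therefore

$$\langle T,U_{12}\rangle\ge\langle T,\Pi\rangle=\operatorname{tr}T.$$

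Write $T=\sum_i\tau_i\mathbf v_i\mathbf v_i^\top$ with $\tau_i>0$ and orthonormal $\mathbf v_i$. Each $\mathbf v_i^\top U_{12}\mathbf v_i$ is at most $1$, so each must equal $1$. Since $U$ is a contraction, $U^\top(\mathbf v_i,0)=(0,\mathbf v_i)$, and hence $\Pi U_{11}=0$. The same argument with $U_{21}$ gives $U_{11}\Pi=0$.

It follows that $U_{11}=M\otimes\mathbf w\mathbf w^\top$, where $M=BWB^\top$ and $W=B'^\top U_{11}B'$ is a contraction. The matrix $\mathbf w\mathbf w^\top$ has entries of both signs, so $U_{11}\ge C'$ forces $M=c$ on $\Omega$. By Lemma 1(b), $\mathcal X(M)$ solves $\mathcal S$. Thus $U\mapsto\mathcal X(M)$ is the claimed map.

**Part IV: Mixing the labels.** Since (S2) fails, some interval misses zero. Negating all intervals only negates the certificates, so we may assume that a label $y_+$ has $\alpha_{y_+}>0$. Since (S3) fails, a label $y_-$ has $\alpha_{y_-}<0$. Since (S1) fails, a label $y_0$ has $\alpha_{y_0}<\beta_{y_0}$. It may coincide with $y_+$ or $y_-$.

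Fix a small rational $\mu\in(0,1)$, and then a small rational $\kappa>0$, such that

$$\mu\alpha_{y_0}+(1-\mu)\alpha_{y_+}\ge\kappa,\qquad\mu\alpha_{y_0}+(1-\mu)\alpha_{y_-}\le-\kappa,\qquad\mu(\beta_{y_0}-\alpha_{y_0})\ge2\kappa.$$

For each entry $C_{ij}$, give $y_0$ weight $\mu$. Divide the remaining weight between $y_+$ and $y_-$ so that the mean left endpoint is $\kappa C_{ij}$. The mean right endpoint is then at least $\kappa C_{ij}+2\kappa\ge\kappa$.

These weights are fixed rational affine functions of $C_{ij}$, so they have a polynomially bounded common denominator $\rho$. We obtain lists of labels $y_{ij}(\zeta)$, $\zeta\in\mathbb Z_\rho$, with

$$\frac1\rho\sum_\zeta\alpha_{y_{ij}(\zeta)}=\kappa C_{ij},\qquad\frac1\rho\sum_\zeta\beta_{y_{ij}(\zeta)}\ge\kappa. \tag{6}$$

**Part V: Arranging the labels.** We now place these lists so that only their averages matter to the spectral constraint. Let $m$ be the order of $C$, let $G=\max_y\max(|\alpha_y|,|\beta_y|)$, and put $s=\lceil2\rho(mG/\kappa)^4\rceil$. Let $\omega=\exp(2\pi\mathrm i/\rho)$. For $\varphi:[s]^2\to\mathbb Z_\rho$, define $\Phi_\xi=(\omega^{\xi\varphi(u,v)})_{u,v}$. Then

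$$\sum_{\xi\ne0}\operatorname{tr}\big((\Phi_\xi\Phi_\xi^*)^2\big)=\sum_{u,u',v,v'}\Big(\rho\,\mathbb 1\big[\varphi(u,v)-\varphi(u',v)+\varphi(u',v')-\varphi(u,v')=0\big]-1\Big).$$

For uniformly random $\varphi$, a term with $u\ne u'$ and $v\ne v'$ has mean zero. Its conditional mean stays zero until all four of its values are fixed. There are at most $2s^3$ other terms, each equal to $\rho-1$. The method of conditional expectations therefore finds, in polynomial time, a $\varphi$ with

$$\|\Phi_\xi\|_2\le(2\rho s^3)^{1/4}\le\frac{\kappa s}{mG}\qquad(\xi\ne0). \tag{7}$$

Index rows and columns by $[m]\times[s]\times\mathbb Z_\rho$, and set

$$Y_{(i,u,a),(j,v,b)}=y_{ij}\big(\varphi(u,v)+a-b\big),\qquad\lambda=\kappa s\rho.$$

Given a certificate $V$, let $\kappa U_{ij}$ be the average of its $(i,j)$ block. Each $\zeta$ occurs equally often in that block, so (6) gives $U\ge C$. Moreover, $\lambda U$ is the compression of $V$ to the block-constant vectors, so $\|U\|_2\le1$. Hence $U\in\mathcal U$.

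Conversely, let $U\in\mathcal U$. Since $C_{ij}\le U_{ij}\le1$, by (6) there are $g_{ij}(\zeta)\in I_{y_{ij}(\zeta)}$ with mean $\kappa U_{ij}$. Arrange them in a matrix $V$ in the same way as the labels. Expanding $g_{ij}(\zeta)=\sum_\xi(G_\xi)_{ij}\,\omega^{\xi\zeta}$ gives

$$V=\sum_\xi G_\xi\otimes\Phi_\xi\otimes\chi_\xi\chi_\xi^*,\qquad\chi_\xi=(\omega^{\xi a})_{a\in\mathbb Z_\rho}.$$

The vectors $\chi_\xi$ are orthogonal with squared norm $\rho$. Thus $\|V\|_2=\rho\max_\xi\|G_\xi\|_2\|\Phi_\xi\|_2$. For $\xi=0$, the product of norms is $\kappa\|U\|_2\,s\le\kappa s$. For $\xi\ne0$, it is at most $\kappa s$ by (7) and $\|G_\xi\|_2\le mG$. So $V$ is a certificate with block averages $\kappa U$. Together with Parts II and III, this proves the first claim of (b).

**Part VI: Equivalence with SDF.** Condition (4) is an SDF instance, since $\|V\|_2\le\lambda$ is equivalent to $\left(\begin{smallmatrix}\lambda I&V\\V^\top&\lambda I\end{smallmatrix}\right)\succeq0$.

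For the other direction, consider $K$ inequalities $\langle S_e,Z\rangle\le b_e$ with $L$-bit coefficients in a $d\times d$ matrix $Z\succeq0$. If they are feasible, some solution has $\log\|Z\|_2\le L\,d^{O(\min(K,d^2))}$ [Porkolab and Khachiyan, 1997]. Hence some solution has $\|Z\|_2\le2^{2^\nu}$, where $\nu$ is a fixed polynomial in the input length. Consider

$$t_0=\tfrac12,\qquad t_j^2\le t_{j+1}\le1\quad(0\le j<\nu),\qquad0\preceq Z'\preceq I,\qquad\langle S_e,Z'\rangle\le t_\nu b_e.$$

The possible values of $t_\nu$ form the interval $[2^{-2^\nu},1]$. Through $Z'=t_\nu Z$, these conditions are feasible exactly when the original ones are. They are linear matrix inequalities in variables bounded by $1$, so (3) turns them into a system of polynomial length. The first claim of (b) reduces its feasibility to the zero test. ∎

### 4.3 Proof of Corollary 1

Put $D=2^\nu$, and consider the SDP

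$$\max\ t_0\quad\text{s.t.}\quad\begin{pmatrix}1&t_j\\t_j&t_{j+1}\end{pmatrix}\succeq0\quad(0\le j<\nu),\qquad1-t_0-t_\nu\ge0.$$

Its value is the root $t^*\in(0,1)$ of $f(t)=t^D+t-1$, attained at $t_j=(t^*)^{2^j}$. At $t_j\equiv1/4$, all blocks have smallest eigenvalue above $1/8$. By Slater's condition the dual optimum is attained with no gap. Pairing an optimal dual matrix with this strictly feasible point shows that its trace is at most $8(t^*-1/4)<8$.

Scale the dual variables by $1/8$. By (3), primal feasibility, dual feasibility and zero gap then form a feasible system of size $\operatorname{poly}(\nu)$. All its solutions have $t_0=t^*$. Theorem 1(b) gives an instance in which certificates exist, and $t^*$ is a rational linear combination of the entries of each one.

The polynomial $f(-t)=t^D-t-1$ has Galois group $\mathfrak S_D$ over $\mathbb Q$ [Osada, 1987]. Any computation of the stated kind stays inside a finite tower $\mathbb Q=\mathbb K_0\subseteq\mathbb K_1\subseteq\cdots$ of splitting fields. Each $\operatorname{Gal}(\mathbb K_{i+1}/\mathbb K_i)$ is solvable or has order at most $(D-1)!$.

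Suppose $\operatorname{Gal}(f/\mathbb K_i)$ contains the alternating group $\mathfrak A_D$. Its normal subgroup $\operatorname{Gal}(f/\mathbb K_{i+1})$ either contains $\mathfrak A_D$ or is trivial. If it were trivial, $\mathfrak A_D$ or $\mathfrak S_D$ would be a quotient of $\operatorname{Gal}(\mathbb K_{i+1}/\mathbb K_i)$, which is impossible. By induction $f$ is irreducible over every $\mathbb K_i$, so no $\mathbb K_i$ contains $t^*$. ∎

### 4.4 Proof of Theorem 2

Only part (b) needs proof. We find one point at which $\ell$ is nearly affine and another at which it bends much more strongly. The first simulates a free entry, and the second a prescribed entry.

**Part I: Soft and stiff points.** For $s\in\partial\ell(x)$, put

$$D_{x,s}(u)=\ell(x+u)-\ell(x)-su.$$

This function is convex and nonnegative, and vanishes at $0$.

**Lemma 2.** *Let $\ell:\mathbb R\to\mathbb R$ be convex, not affine and not well-conditioned. For every real $k\ge2$ there are $t,\theta>0$, points $x_0,x_1$ and slopes $s_i\in\partial\ell(x_i)$ such that*

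$$D_{x_0,s_0}(u)\le\theta/k\quad(|u|\le t),\qquad D_{x_1,s_1}(u)\ge\theta\quad(|u|\ge t/k). \tag{8}$$

*Proof.* Rounding $k$ up, we may assume it is an integer. Let $\Delta(x,t)=\ell(x+t)+\ell(x-t)-2\ell(x)\ge0$. For every positive integer $j$,

$$\Delta(x,jt)=\sum_{|i|<j}(j-|i|)\,\Delta(x+it,t), \tag{9}$$

and the weights sum to $j^2$.

Suppose some finite $\kappa$ satisfies $\Delta(x,t)\le\kappa\Delta(x',t)$ for all $x,x'$ and $t>0$. Since $\ell$ is not affine, $c=\Delta(x_*,t_*)/t_*^2>0$ for some $x_*,t_*$. For $t=t_*/j$, identity (9) expresses $c$ as an average of values of $\Delta(\cdot,t)/t^2$. Thus $c/\kappa\le\Delta(x,t)/t^2\le c\kappa$ for all $x$. Letting $j\to\infty$ gives $c/\kappa\le\ell''\le c\kappa$ in the sense of distributions. Then $\ell$ is well-conditioned, a contradiction.

Hence there are $x,x_0$ and $t>0$ with $\Delta(x,t)>8k^3\Delta(x_0,t)$. Put $\theta=\Delta(x,t)/(8k^2)$. For any $s_0\in\partial\ell(x_0)$,

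$$D_{x_0,s_0}(t)+D_{x_0,s_0}(-t)=\Delta(x_0,t)<\theta/k,$$

which gives the first bound.

Next let $t'=t/(2k)$. By (9), some $x'$ has $\Delta(x',t')\ge2\theta$. Let $s_1$ be the slope of the chord of $\ell$ over $[x'-t',x'+t']$. The convex function $\ell(y)-s_1y$ takes equal values at the two endpoints, and is lower by at least $\theta$ at $x'$. It therefore has a global minimizer $x_1$ inside the interval. Outside the interval, it exceeds its minimum by at least $\theta$. The interval has length $t/k$, which gives the second bound. ∎

**Part II: Enforcing the contraction.** Take $B,\Omega,c$ from Lemma 1. Let $H$ consist of the first $r$ columns of the normalized Sylvester–Hadamard matrix of order $h$. Define

$$P=\operatorname{diag}(B,H),\qquad Q=\operatorname{diag}(H,B),\qquad U=PQ^\top=\operatorname{diag}(BH^\top,HB^\top).$$

Both $P$ and $Q$ are isometries, and $|U_{ij}|\le1/(64\sqrt h)$.

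Let $\bar\Omega\subseteq[2h]^2$ consist of both diagonal blocks, together with a copy of $\Omega$ in the upper right block. Let $\bar C$ equal $U$ on the diagonal blocks, $c$ on the copy of $\Omega$, and zero elsewhere. Write

$$\operatorname{gap}(Z)=\|Z\|_*-\langle U,Z\rangle\ge0.$$

**Lemma 3.** *(a) If $\mathcal S$ is feasible, some $Z$ with entries in $[-1,1]$ has $Z=\bar C$ on $\bar\Omega$ and $\operatorname{gap}(Z)=0$.*

*(b) If $|Z-\bar C|\le\eta\le1$ on $\bar\Omega$ and $\operatorname{gap}(Z)\le\eta^2$, then $\mathcal X(Z_{12})$ is a $\Gamma'\eta$-solution, with $\Gamma'\le\operatorname{poly}(N2^L)$. Here $Z_{12}$ is the upper right block.*

*Proof.* For (a), take $W$ from Lemma 1(a) and put

$$Z=P\begin{pmatrix}I&W\\W^\top&I\end{pmatrix}Q^\top=\begin{pmatrix}BH^\top&BWB^\top\\HW^\top H^\top&HB^\top\end{pmatrix}.$$

The middle factor is positive semidefinite, so $\|Z\|_*=2r=\langle U,Z\rangle$. Each block is a contraction, so all entries lie in $[-1,1]$.

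For (b), first note that $\|Z\|_*\le2r+2h^2\eta+\eta^2\le5h^2$. Take an SVD $Z=\sum_i\sigma_i\mathbf u_i\mathbf v_i^\top$. Put $\mathbf z_i=Q^\top\mathbf v_i$ and $g_i=1-\mathbf u_i^\top P\mathbf z_i$. Then $\operatorname{gap}(Z)=\sum_i\sigma_ig_i$, and

$$\|\mathbf u_i-P\mathbf z_i\|^2+\|\mathbf v_i-Q\mathbf z_i\|^2=2g_i.$$

Hence $\|\mathbf u_i\mathbf v_i^\top-P\mathbf z_i\mathbf z_i^\top Q^\top\|_F\le2\sqrt{g_i}$. With $E=\sum_i\sigma_i\mathbf z_i\mathbf z_i^\top\succeq0$, the Cauchy–Schwarz inequality gives

$$\|Z-PEQ^\top\|_F\le2\sqrt{\|Z\|_*\operatorname{gap}(Z)}\le5h\eta.$$

Comparing diagonal blocks yields $\|E_{11}-I\|_2\le6h\eta$ and $\|E_{22}-I\|_2\le6h\eta$. Since $E\succeq0$, the matrix $W=E_{12}/(1+6h\eta)$ is a contraction.

The matrix $M=BWB^\top$ is within $11h\eta$ of $Z_{12}$ in every entry, and hence within $12h\eta$ of $c$ on $\Omega$. By Lemma 1(b), $\mathcal X(M)$ is a $12h\Gamma\eta$-solution. Finally, $\mathcal X(Z_{12})$ differs from it by at most $11hq^2\eta$ in each entry. ∎

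**Part III: The instance.** We first allow real data. Put $n=4h$ and $k=\lceil\max(3n^2,n\Gamma'/\varepsilon)\rceil$. An even non-constant function is not affine, so Lemma 2 applies. Let

$$R=\max(|x_0|,|x_1|)+t,\qquad g=\max\partial\ell(R),\qquad\lambda=64g\sqrt h.$$

By evenness, $\ell$ is $g$-Lipschitz on $[-R,R]$, and every number in $[-g,g]$ is a subgradient at some point of that interval. In particular,

$$0<\theta\le D_{x_1,s_1}(t/k)\le2gt/k,\qquad\lambda|U_{ij}|\le g. \tag{10}$$

Evenness also shows that (8) holds for the reflected pairs $(-x_i,-s_i)$.

For each $(i,j)\in[2h]^2$, choose two pairs, each consisting of a point and a subgradient there. Their slopes will sum to $-\lambda U_{ij}$.

- If $(i,j)\notin\bar\Omega$, then $U_{ij}=0$. Choose the *soft* pairs $(x_0,s_0)$ and $(-x_0,-s_0)$.
- If $(i,j)\in\bar\Omega$, choose one of the *stiff* pairs $\pm(x_1,s_1)$ whose slope $s$ satisfies $sU_{ij}\le0$. Then $-\lambda U_{ij}-s\in[-g,g]$. As the second pair, take this slope and a point of $[-R,R]$ at which it is a subgradient.

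Order the two pairs by an independent fair coin, and call them $(x_{ij},\sigma_{ij})$ and $(x'_{ij},\sigma'_{ij})$. Collect them in $2h\times2h$ matrices, and set

$$A^0=t\begin{pmatrix}\bar C&\bar C\\ \bar C&\bar C\end{pmatrix},\qquad Y=A^0-\begin{pmatrix}x&x'\\x'&x\end{pmatrix},\qquad V=\begin{pmatrix}\sigma&\sigma'\\ \sigma'&\sigma\end{pmatrix}.$$

We have $\sigma+\sigma'=-\lambda U$. The entries of $\sigma-\sigma'$ are independent, symmetric about zero, and bounded by $2g$. For fixed unit vectors $\mathbf u,\mathbf v$, Hoeffding's inequality gives

$$\Pr\big[\mathbf u^\top(\sigma-\sigma')\mathbf v>8g\sqrt{2h}\big]\le e^{-16h}.$$

The unit sphere has a $1/4$-net of size at most $9^{2h}$, and the spectral norm is at most twice the maximum of this form over the net [Vershynin, 2018]. Thus, with probability at least $1-9^{4h}e^{-16h}\ge1-e^{-n}$,

$$\|\sigma-\sigma'\|_2\le16g\sqrt{2h}\le\lambda/2. \tag{11}$$

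We assume (11) from now on.

**Part IV: Recovering a solution.** Let $\mathcal D(A)\ge0$ be the sum, over all $n^2$ entries, of the function $D$ of the pair assigned to that entry, evaluated at the corresponding entry of $A-A^0$. By the definition of $D$,

$$F(A)=\tau+\langle V,A\rangle+\lambda\|A\|_*+\mathcal D(A), \tag{12}$$

where $\tau$ does not depend on $A$. Write $A^{ab}$ for the four blocks of $A$, and put

$$\bar A=\tfrac14(A^{11}+A^{12}+A^{21}+A^{22}),\qquad\hat A=\tfrac14(A^{11}-A^{12}-A^{21}+A^{22}).$$

Conjugating $A$ by $\frac1{\sqrt2}\left(\begin{smallmatrix}I&I\\I&-I\end{smallmatrix}\right)$ gives diagonal blocks $2\bar A$ and $2\hat A$. Therefore $\|A\|_*\ge2\|\bar A\|_*+2\|\hat A\|_*$. Also,

$$\langle V,A\rangle=-2\lambda\langle U,\bar A\rangle+2\langle\sigma-\sigma',\hat A\rangle.$$

Together with (11) and (12), these give

$$F(A)-\tau\ge2\lambda\operatorname{gap}(\bar A)+\lambda\|\hat A\|_*+\mathcal D(A). \tag{13}$$

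Suppose $\mathcal S$ is feasible. Take $Z$ from Lemma 3(a), and evaluate (12) at $t\left(\begin{smallmatrix}Z&Z\\Z&Z\end{smallmatrix}\right)$. The two middle terms cancel. This matrix differs from $A^0$ only at soft entries, and there by at most $t$. Hence $\min F\le\tau+\delta_0$, where $\delta_0=n^2\theta/k$.

Now let $F(A)\le\min F+\delta_0$. Each term on the right of (13) is at most $2\delta_0$. By (10) and $\lambda\ge64g$,

$$\max\big(\operatorname{gap}(\bar A),\|\hat A\|_*\big)\le\frac{2\delta_0}{\lambda}\le\frac{n^2t}{k^2}\le\frac tk.$$

Moreover, $\mathcal D(A)\le2\delta_0<\theta$. By (8), every stiff entry of $A$ is within $t/k$ of the corresponding entry of $A^0$.

For $(i,j)\in\bar\Omega$, the average of the two copies of the stiff entry is $\bar A_{ij}+\hat A_{ij}$ or $\bar A_{ij}-\hat A_{ij}$. Thus $|\bar A_{ij}-t\bar C_{ij}|\le2t/k$. Lemma 3(b) now applies to $\bar A/t$ with $\eta=n/k$. It shows that $\mathcal X(\bar A_{12})/t$ is an $\varepsilon$-solution. This matrix is the average of four submatrices of $A$, multiplied by $q^2/t$.

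**Part V: Bit length and running time.** We use three standard facts [Bochnak *et al.*, 1998; van den Dries, 1998; Basu *et al.*, 2006].

1. A semialgebraic family of nonempty sets defined over $\mathbb Q$ has a semialgebraic selection defined over $\mathbb Q$.
2. A semialgebraic function of one variable grows at most polynomially at infinity.
3. A fixed semialgebraic function over $\mathbb Q$ can be evaluated at a rational point to $b$ bits in time polynomial in $b$ and the length of the point.

By quantifier elimination, the conclusion of Lemma 2 is a semialgebraic condition on $(k,x_0,s_0,x_1,s_1,t,\theta)$. We may therefore take the last six quantities to be fixed semialgebraic functions of $k$. These quantities, as well as $R,g,1/t,1/\theta$ and $1/g$, are then bounded in magnitude by $k^{O(1)}=\Lambda^{O(1)}$.

The second point chosen at an entry of $\bar\Omega$ can likewise be taken as a fixed semialgebraic function of $k$ and the rational number $\sqrt h\,U_{ij}$. The rows of $B$ have at most two nonzero entries. Hence each entry of $Y$ can be computed to $O(\log\Lambda)$ bits in polylogarithmic time, and the total time is $\widetilde O(N)$.

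It remains to justify rounding. Since $\ell\ge\ell(0)$, every $\delta_0$-minimizer satisfies

$$\lambda\|A\|_*\le F(0)-n^2\ell(0)+\delta_0.$$

Such matrices therefore lie in a ball of radius $\Lambda^{O(1)}$, and the same holds after a small perturbation of $Y$ and $\lambda$. On intervals of that radius, $\ell$ is $\Lambda^{O(1)}$-Lipschitz. Rounding $Y$ and $\lambda$ to $O(\log\Lambda)$ bits thus changes $F$ by at most $\delta_0/4$ on the ball.

Output the rounded data and a rational $\delta\in[\delta_0/4,\delta_0/2]$ of $O(\log\Lambda)$ bits. Every $\delta$-minimizer of the rounded problem is a $\delta_0$-minimizer of the original one. Running the construction with $\varepsilon/2$ leaves room to round the factor $q^2/t$ as well. ∎

### 4.5 Proof of Corollary 2

The last column of the table is Theorem 2. For the zero test, the intervals $I_y=\partial\ell(-y)$ have rational endpoints computable in polynomial time. If $\ell$ is differentiable, (4) has only one candidate $V$.

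Otherwise, choose three rational labels: one with $-y$ at a breakpoint where $\ell$ is not differentiable, one with $I_y\subset(0,\infty)$, and one with $I_y\subset(-\infty,0)$. The last two exist because $\ell$ is even, convex and non-constant. This family is not spectral, so Theorem 1(b) gives hardness. The reduction to SDF is again given by (4). ∎

## References

[Bajaj, 1988] C. Bajaj. The algebraic degree of geometric optimization problems. *Discrete & Computational Geometry*, 3, 1988.

[Bannister *et al.*, 2015] M. J. Bannister, W. E. Devanny, D. Eppstein, and M. T. Goodrich. The Galois complexity of graph drawing. *Journal of Graph Algorithms and Applications*, 19(2), 2015.

[Basu *et al.*, 2006] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

[Beneš, 1964] V. E. Beneš. Optimal rearrangeable multistage connecting networks. *Bell System Technical Journal*, 43, 1964.

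[Benjamini *et al.*, 2025] I. Benjamini, O. Kalifa, and E. Tzalik. Hypercube minor-universality. arXiv:2501.13730, 2025.

[Bilu and Linial, 2006] Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26(5), 2006.

[Bochnak *et al.*, 1998] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[Candès *et al.*, 2011] E. J. Candès, X. Li, Y. Ma, and J. Wright. Robust principal component analysis? *Journal of the ACM*, 58(3), 2011.

[Ding *et al.*, 2022] M. Ding, R. Kyng, and P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. In *ICALP*, 2022. arXiv:2201.11587.

[Dudík *et al.*, 2012] M. Dudík, Z. Harchaoui, and J. Malick. Lifted coordinate descent for learning with trace-norm regularization. In *AISTATS*, 2012.

[Gillis and Vavasis, 2018] N. Gillis and S. A. Vavasis. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. *Mathematics of Operations Research*, 43(4), 2018.

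[Hardt *et al.*, 2014] M. Hardt, R. Meka, P. Raghavendra, and B. Weitz. Computational limits for matrix completion. In *COLT*, 2014.

[Itai, 1978] A. Itai. Two-commodity flow. *Journal of the ACM*, 25(4), 1978.

[Kyng and Zhang, 2017] R. Kyng and P. Zhang. Hardness results for structured linear systems. In *FOCS*, 2017.

[Laurent, 2000] M. Laurent. Polynomial instances of the positive semidefinite and Euclidean distance matrix completion problems. *SIAM Journal on Matrix Analysis and Applications*, 22(3), 2000.

[Nesterov, 2013] Y. Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 140(1), 2013.

[Osada, 1987] H. Osada. The Galois groups of the polynomials $X^n+aX^l+b$. *Journal of Number Theory*, 25(2), 1987.

[Porkolab and Khachiyan, 1997] L. Porkolab and L. Khachiyan. On the complexity of semidefinite programs. *Journal of Global Optimization*, 10(4), 1997.

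[Ramana, 1997] M. V. Ramana. An exact duality theory for semidefinite programming and its complexity implications. *Mathematical Programming*, 77, 1997.

[Richard *et al.*, 2012] E. Richard, P.-A. Savalle, and N. Vayatis. Estimation of simultaneously sparse and low rank matrices. In *ICML*, 2012.

[Schaefer, 1978] T. J. Schaefer. The complexity of satisfiability problems. In *STOC*, 1978.

[Song and Zhang, 2026] Z. Song and R. Zhang. A matrix Lee-Sidford barrier and faster semidefinite programming. arXiv:2611.30757, 2026.

[Srebro *et al.*, 2005] N. Srebro, J. Rennie, and T. S. Jaakkola. Maximum-margin matrix factorization. In *NIPS 17*, 2005.

[Tarasov and Vyalyi, 2008] S. P. Tarasov and M. N. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. *Discrete Applied Mathematics*, 156(11), 2008.

[Thapper and Živný, 2016] J. Thapper and S. Živný. The complexity of finite-valued CSPs. *Journal of the ACM*, 63(4), 2016.

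[Thekumparampil *et al.*, 2020] K. K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. In *NeurIPS*, 2020. arXiv:2010.01848.

[van den Dries, 1998] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[Vershynin, 2018] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[Waksman, 1968] A. Waksman. A permutation network. *Journal of the ACM*, 15(1), 1968.

[Xiao *et al.*, 2017] Y. Xiao, Z. Li, T. Yang, and L. Zhang. SVD-free convex-concave approaches for nuclear norm regularization. In *IJCAI*, 2017.
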